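\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbf R}
\newcommand{\Hil}{\mathsf H}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{test}{Test}

\title{Two-Sample Testing Without Analyticity:\\ Exact Conditions for Random Metrics on Probability Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chwialkowski, Ramdas, Sejdinovic and Gretton showed that two distributions can be told apart almost surely by evaluating their mean embeddings at a few random locations, provided the kernel is analytic. We determine what this requires of the kernel. Analyticity can be replaced by an approximation condition that involves no derivatives. For kernels with a positive, radially non-increasing spectral density $w$, the condition is necessary and sufficient, and it reads $\int_1^\infty r^{-2}\log(1/w(r))\,dr=\infty$. The same criterion governs smooth characteristic functions, with no restriction on the distributions. Some kernels that are not H\"older continuous satisfy it, while all Mat\'ern kernels and some infinitely differentiable kernels do not. We also determine when one draw of the locations gives a genuine metric on every finite-dimensional family of distributions. For Gaussian scale mixtures this happens if and only if polynomials are dense in $L^1$ of the spectral measure. Otherwise, there is a family of Hausdorff dimension zero that no finite set of locations separates.
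\end{abstract}

\section{Introduction}

A two-sample test decides from data whether two sources share a distribution. Nonparametric tests of this kind are used to compare experimental batches and to criticize fitted models, often with very large samples. A standard choice is the Maximum Mean Discrepancy (MMD) \cite{gretton}, the distance between mean embeddings in a reproducing kernel Hilbert space (RKHS). Its usual estimator has quadratic cost.

Comparing finitely many features takes linear time, but may miss some alternatives. This happens for characteristic functions at a fixed number of random frequencies \cite{epps,crsg,choi}. Chwialkowski et al.\ \cite{crsg} removed the difficulty by using analytic representations. Their main theorems state that $J\ge1$ random evaluations give a \emph{random metric}: each pair of distinct distributions is at positive distance almost surely. The representation is either a mean embedding with an analytic, integrable, characteristic kernel, or a characteristic function smoothed by an analytic kernel. The second case is restricted to distributions with integrable characteristic functions. Later work optimizes the locations \cite{jitkrittum}, changes the norm \cite{scetbon}, and treats conditional independence \cite{scetbon2}. These papers all assume analyticity, and we know of no earlier characterization of the kernels that give random metrics.

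In Section \ref{sec:dist} we replace analyticity by a condition on polynomial approximation in $L^1$ (Theorem \ref{th:general}). It applies to kernels that need not be translation invariant, integrable or differentiable. We then show that the condition is also necessary when the spectral density is radially non-increasing (Theorem \ref{th:exact}). For such kernels a single logarithmic integral decides whether the distance is a random metric, and whether it almost surely detects weak convergence.

A random metric has an exceptional event for each pair of distributions, so its realizations need not be metrics \cite[footnote 1]{crsg}. Generic evaluations are known to separate all pairs in various finite-dimensional settings. For models analytic in $m$ parameters, $2m+1$ evaluations suffice \cite{sontag,amir,alberti}. For suitable sets of smooth functions of box dimension $m$, whose differences vanish to finite order, $16m+1$ suffice \cite{kr}. These are sufficient conditions. Theorem \ref{th:simul} identifies exactly which Gaussian scale mixtures have such a property. Its main content is the converse, which builds a zero-dimensional family that defeats every finite set of locations. This second criterion is strictly stronger than the first.

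The logarithmic integral has a long history in harmonic analysis, and we use two classical tools. The uniqueness statement behind Theorem \ref{th:general} is, in one variable, Beurling's quasi-analyticity theorem \cite{beurling}, \cite[Ch.~VII]{koosis}. The necessity proof starts from Ingham's compactly supported function with small Fourier transform \cite{ingham}; see also \cite[Prop.~3.2]{cs}. Quantitative uniqueness theorems for smooth quasi-analytic classes appear in \cite{nsv,jm}. For our converse statements, a function with the right Fourier decay is not enough: it must be an exact difference of mean embeddings, and in Theorem \ref{th:exact} the spectral density may be discontinuous.

Section \ref{sec:test} draws the consequences for linear-time tests, and Section \ref{sec:ex} classifies some examples. All proofs are in the Appendix.

\section{Quasi-analytic embeddings and distances}\label{sec:dist}

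A \emph{feature} is a bounded Borel function $\psi:\R^d\times\R^d\to\mathbf C$ that is continuous in its second argument. For a finite complex measure $\nu$ write $\Psi\nu(t)=\int\psi(x,t)\,d\nu(x)$. Throughout, $T_1,\dots,T_J$ are independent draws from an absolutely continuous law $\Gamma$, and
\[
d_{\psi,J}^2(P,Q)=\frac1J\sum_{j=1}^J|\Psi P(T_j)-\Psi Q(T_j)|^2 .
\]
Every realization is a pseudometric. Following \cite{crsg}, we call $d_{\psi,J}$ a \emph{random metric} if $d_{\psi,J}(P,Q)>0$ almost surely for each pair of probability measures $P\ne Q$.

When $\psi$ is a real positive definite kernel $k$ with RKHS $H_k$, the function $\Psi P$ is the mean embedding $\mu_P$, and we write $d_{\mu,J}$. The kernel is \emph{characteristic} if $P\mapsto\mu_P$ is injective. A translation-invariant kernel has a finite symmetric spectral measure $\Lambda$:
\[
k(x,y)=\kappa(x-y),\qquad \kappa(x)=\int e^{i\omega^\top x}\,d\Lambda(\omega).
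\]
With $\hat\nu(\omega)=\int e^{-i\omega^\top x}d\nu(x)$, a finite signed measure $\nu$ satisfies
\begin{equation}\label{eq:spec}
\kappa*\nu(t)=\int e^{i\omega^\top t}\hat\nu(\omega)\,d\Lambda(\omega),\qquad
\|\kappa*\nu\|_{H_k}^2=\int|\hat\nu|^2\,d\Lambda .
\end{equation}

A \emph{profile} is a positive non-increasing function $w$ on $(0,\infty)$. We put $w(0)=w(0+)$ and write $w(\omega)$ for $w(|\omega|)$. A kernel is \emph{unimodal} if $d\Lambda=w\,d\omega$ for a profile $w$. Examples are the \emph{Gaussian scale mixtures}
\begin{equation}\label{eq:mix}
\kappa(x)=\int e^{-s|x|^2}d\rho(s),\qquad
w(\omega)=\int(4\pi s)^{-d/2}e^{-|\omega|^2/(4s)}d\rho(s),
\end{equation}
where $\rho\neq0$ is a finite positive measure on $(0,\infty)$. Up to an additive constant, these are all the nonconstant continuous radial kernels that are positive definite in every dimension \cite{schoenberg}.

For a bounded profile, the feature $w(x)e^{it^\top x}$ gives the \emph{smooth characteristic function} $\phi_P(t)=\int e^{it^\top x}w(x)\,dP(x)$ and a distance $d_{\phi,J}$. When $w$ is the spectral density of an integrable $\kappa$, this is a constant multiple of the characteristic function of $P$ convolved with $\kappa$, as in \cite{crsg}. Both distances turn out to be governed by the condition
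\begin{equation}\label{eq:log}
\int_1^\infty\frac{\log(1/w(r))}{r^2}\,dr=\infty. \tag{Log}
\end{equation}

\paragraph{Pseudometrics from slowly decaying spectra.}
If the integral converges, smoothing leaves intact the defect of ordinary characteristic functions.

\begin{proposition}\label{prop:fail}
Let $w$ be a profile for which \eqref{eq:log} fails, and let $R>0$.
\begin{enumerate}
\item[(a)] Let $k$ be any translation-invariant kernel with $d\Lambda\ge w\,d\omega$. There is a real nonzero $\nu\in C_c^\infty(\R^d)$ with $\int\nu=0$ and $\kappa*\nu(t)=0$ for $|t|\le R$.
\item[(b)] If $w$ is bounded, there are probability measures $P\neq Q$ with $\phi_P(t)=\phi_Q(t)$ for $|t|\le R$.
\end{enumerate}
\end{proposition}

In case (a), take any $P$ with a positive continuous density. For small $|s|$, the measures $P+s\nu$ are distinct probability measures whose embeddings agree on the ball. Given $J$, $\Gamma$ and $\epsilon>0$, we can choose $R$ so that all their mutual distances vanish with probability at least $1-\epsilon$.

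\paragraph{Random metrics without smoothness.}
For a cube $K\subset\R^d$, let
\[
E_n(K)=\sup_x\ \inf_{\deg p\le n}\ \int_K|\psi(x,t)-p(t)|\,dt ,
\]
where the infimum is over polynomials.

\begin{definition}
We call $\psi$ a \emph{Beurling feature} if every point of $\R^d$ is interior to a cube $K$ with
$\sum_{n\ge1}n^{-2}\log^+(1/E_n(K))=\infty$.
\end{definition}

\begin{theorem}\label{th:general}
Let $\psi$ be a Beurling feature and $\nu$ a finite complex measure. Then $\Psi\nu$ is either identically zero or nonzero almost everywhere. In particular, if a characteristic kernel is a Beurling feature, then $d_{\mu,J}$ is a random metric for every $J\ge1$.
\end{theorem}

\begin{proposition}\label{prop:features}
The following are Beurling features:
\begin{enumerate}
\item[(a)] a bounded kernel that is real analytic on $\R^d\times\R^d$;
\item[(b)] a translation-invariant kernel with $\int_1^\infty r^{-2}\log\big(1/\Lambda\{|\omega|>r\}\big)\,dr=\infty$;
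\item[(c)] a unimodal kernel whose profile satisfies \eqref{eq:log};
\item[(d)] the function $w(x)e^{it^\top x}$, for a bounded profile satisfying \eqref{eq:log}.
\end{enumerate}
\end{proposition}

Part (a) recovers Theorem 2 of \cite{crsg}, with analyticity understood jointly in the two arguments, and without integrability. Part (d) recovers their Theorem 1. Indeed, the spectral density $f$ of an analytic kernel has an exponential moment. For $P,Q$ with bounded densities we may therefore use the profile $e^{-cr}$ and the finite measure $e^{c|x|}f(x)\,d(P-Q)(x)$, for a small $c>0$.

The definition printed in \cite{crsg} asks only that each section $k(x,\cdot)$ be analytic. This is equivalent to joint analyticity for translation-invariant kernels. For general kernels the joint reading is needed, as the next example shows.

\begin{proposition}\label{prop:separate}
There is a bounded, continuous, integrable, characteristic kernel on $\R$, with every section $k(x,\cdot)$ analytic, such that $\mu_P=\mu_Q$ on $[0,\infty)$ for some $P\ne Q$.
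\end{proposition}

Our main result is that, for unimodal kernels, the hypothesis of Theorem \ref{th:general} cannot be weakened.

\begin{theorem}\label{th:exact}
Let $k$ be a unimodal kernel with profile $w$. For any $J\ge1$ and any absolutely continuous $\Gamma$, the following are equivalent.
\begin{enumerate}
\item[(i)] Condition \eqref{eq:log} holds.
\item[(ii)] The kernel is a Beurling feature.
\item[(iii)] $d_{\mu,J}$ is a random metric on the space of all probability measures.
\item[(iv)] For each sequence of probability measures $P,P_1,P_2,\dots$, almost surely, $d_{\mu,J}(P_n,P)\to0$ if and only if $P_n\to P$ weakly.
\end{enumerate}
If $w$ is bounded and continuous, the same equivalences hold for the feature $w(x)e^{it^\top x}$ and the distance $d_{\phi,J}$.
\end{theorem}

Statement (iv) needs only one location. The corresponding result in \cite{scetbon} integrates over all locations. For $d_{\phi,J}$, the theorem covers discrete and singular distributions as well.

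Although many common kernels fail \eqref{eq:log}, kernels that give random metrics are plentiful. The next statement borrows Markushevich's idea of splitting a continuous function into two quasi-analytic ones.

\begin{corollary}\label{cor:sum}
Every characteristic translation-invariant kernel is the sum of two translation-invariant kernels, each of which gives a random metric for every $J\ge1$.
\end{corollary}

\paragraph{Metrics from a single draw of the locations.}
We say that $d_{\mu,J}$ is a \emph{simultaneous metric} on a family $\mathcal M$ if, almost surely, $d_{\mu,J}(P,Q)>0$ for all distinct $P,Q\in\mathcal M$ at once. This is the relevant notion when locations are fixed and then reused. Since $J$ linear measurements cannot separate all distributions on $J+2$ atoms, the size of $\mathcal M$ must be limited. Let
\[
D(\mathcal M)=\text{the Hausdorff dimension of }\{\mu_P-\mu_Q:P,Q\in\mathcal M\}\text{ in }H_k .
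\]
A countable family has $D=0$, and a model that is Lipschitz in $m$ parameters has $D\le2m$. Consider the condition
\begin{equation}\label{eq:poly}
\Lambda\text{ has finite moments of all orders, and polynomials are dense in }L^1(\Lambda). \tag{Poly}
\end{equation}

\begin{theorem}\label{th:simul}
Let $k$ be a characteristic translation-invariant kernel.
\begin{enumerate}
\item[(a)] If \eqref{eq:poly} holds, then $d_{\mu,J}$ is a simultaneous metric on every family with $D(\mathcal M)<J$.
\item[(b)] If $k$ is a Gaussian scale mixture and \eqref{eq:poly} fails, then there is a family $\mathcal M$ with $D(\mathcal M)=0$ and the following property. For every finite set of locations, there are distinct $P,Q\in\mathcal M$ whose embeddings agree on that set. The differences $P-Q$, for $P,Q\in\mathcal M$, form a set of Hausdorff dimension zero even in total variation.
\end{enumerate}
\end{theorem}

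Gaussian scale mixtures thus fall into three classes. Under \eqref{eq:poly}, finitely many locations metrize any family of finite dimension. Under \eqref{eq:log} alone, one location separates any given pair, but no finite number suffices for a certain zero-dimensional family. Without \eqref{eq:log}, even a single pair can be missed with probability close to one. We do not claim that these criteria are necessary for arbitrary anisotropic kernels.

\section{Hypothesis Tests Based on Quasi-Analytic Embeddings}\label{sec:test}

Let $\psi$ be either feature in Theorem \ref{th:exact}, with $|\psi|\le B$. Let $\hat P_n,\hat Q_n$ be the empirical measures of two independent i.i.d.\ samples of size $n$, drawn independently of the locations. The following test makes one pass over the data and stores $J$ running sums.

\begin{test}
Reject the hypothesis $P=Q$ if $d_{\psi,J}(\hat P_n,\hat Q_n)>B\sqrt{2/(n\alpha)}$.
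\end{test}

\begin{proposition}[Consistency]\label{prop:test}
The test has level $\alpha$ for every $n$. If \eqref{eq:log} holds, its power, averaged over the locations, tends to one uniformly on every weakly compact set of pairs $(P,Q)$ with $P\neq Q$. If \eqref{eq:log} fails, then for each $\epsilon>0$ there is a pair $P\ne Q$ against which the power is at most $\alpha+\epsilon$ for all $n$.
\end{proposition}

\section{Examples}\label{sec:ex}

To check \eqref{eq:poly} we use the extended Carleman theorem \cite[Theorem 2.3]{dejeu}. It states that polynomials are dense in $L^1(\Lambda)$ if all moments are finite and $\sum_n(\int\omega_i^{2n}d\Lambda)^{-1/(2n)}=\infty$ for each coordinate $i$. We also recall that $\kappa$ is analytic exactly when $\Lambda$ has an exponential moment, in which case Carleman's condition holds.

\begin{center}
\begin{tabular}{|l||c|c|c|}
\hline
Kernel & Analytic & \eqref{eq:poly} & \eqref{eq:log}\\
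\hline
Gaussian, inverse multiquadric & yes & yes & yes\\
$w(r)=\exp(-r/\log(e+r))$ & no & yes & yes\\
Lacunary Gaussian mixture & no & no & yes\\
$w(r)=\exp(-r/\log^2(e+r))$ & no & no & no\\
Laplace, Mat\'ern & no & no & no\\
\hline
\end{tabular}
\end{center}

\paragraph{Example 1: Smooth kernels near the threshold.}
The profile $\exp(-r/\log(e+r))$ has no exponential moment. Its $n$th moment is at most $(Cn\log n)^n$ for $n\ge2$, as one sees by splitting the integral at $r=n^2$. Carleman's condition therefore holds. Squaring the logarithm leaves the kernel infinitely differentiable, but makes the integral in \eqref{eq:log} converge. Condition \eqref{eq:poly} then fails too, by Theorems \ref{th:exact} and \ref{th:simul}(a).

\paragraph{Example 2: Mat\'ern kernels.}
Here $w(r)=c(1+r^2)^{-s}$ with $s>d/2$, and $s=(d+1)/2$ gives the Laplace kernel. The integral converges for every $s$, so none of these kernels gives a random metric.

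\paragraph{Example 3: A lacunary Gaussian mixture.}
Let $s_1=1$, $s_{j+1}=e^{s_j}$ and $\kappa(x)=\sum_{j\ge1}2^{-j}e^{-s_j|x|^2}$. At $|x|=s_j^{-1/2}$ we have $\kappa(0)-\kappa(x)\ge2^{-j}(1-e^{-1})$, so $\kappa$ is not H\"older continuous of any order. In particular, $\Lambda$ has infinite second moment. On the other hand, \eqref{eq:mix} gives
\[
w(s_j)\le\sum_{l\le j}2^{-l}e^{-s_j/4}+\sum_{l>j}2^{-l}s_{j+1}^{-1/2}\le e^{-s_j/4}.
\]
Each interval $[s_j,2s_j]$ thus contributes at least $1/8$ to \eqref{eq:log}. This kernel is rougher than the Laplace kernel, yet it gives a random metric.

\appendix
\section{Proofs}

The letters $c,C$ denote positive constants that may change from line to line.

\subsection*{Proof of Proposition \ref{prop:fail}}

We begin with Ingham's product. Put $\theta(r)=\log^+(1/w(r))+\sqrt r$ and $m_n=\lceil\theta(2^{n+1})\rceil$. Since $\theta$ is non-decreasing and \eqref{eq:log} fails, $\sum_n2^{-n}m_n<\infty$. Hence
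\[
v_1(y)=\prod_{n\ge0}\left(\frac{\sin(e2^{-n}y)}{e2^{-n}y}\right)^{2m_n}
\]
is the characteristic function of a bounded sum of independent uniform variables. It takes values in $[0,1]$. For $2^n\le|y|\le2^{n+1}$, the $n$th factor shows that $v_1(y)\le e^{-\theta(|y|)}$. Thus $v(\omega)=\prod_{i=1}^dv_1(\sqrt d\,\omega_i)$ satisfies
\[
v(0)=1,\qquad 0\le v(\omega)\le Cw(\omega)e^{-\sqrt{|\omega|}} .
\]
Moreover $v=\hat u$ for a smooth even probability density $u$ supported in a ball $\{|x|\le b\}$.

(a) Let $e_t(\omega)=e^{-i\omega^\top t}$. We work in the closed real span of these functions in $L^2(v\,d\Lambda)$. By symmetry, the inner product is real on this space. Fix $t_0$ with $|t_0|>R+1+2b$. Let $F$ be $e_{t_0}$ minus its orthogonal projection on the closed real span of $\{e_t:|t|\le R+1\}$. Write $F=\lim F_n$, where $F_n=e_{t_0}-\sum_lc_{n,l}e_{t_{n,l}}$ is a finite sum with real coefficients and $|t_{n,l}|\le R+1$. Then $vF_n=\hat q_n$, where
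\[
q_n=u(\cdot-t_0)-\sum_lc_{n,l}\,u(\cdot-t_{n,l}).
\]
We have $v^2\,d\omega\le Cv\,d\Lambda$, so Plancherel's theorem shows that $(q_n)$ is Cauchy in $L^2$. The supports lie in a fixed ball, so $q_n$ converges in $L^1$ to a real, compactly supported $q$. On the ball of radius $b$ about $t_0$ we have $q=u(\cdot-t_0)$, hence $q\neq0$. By \eqref{eq:spec}, for $|t|\le R+1$,
\[
\kappa*q(t)=\lim_n\int e^{i\omega^\top t}F_n\,v\,d\Lambda=\langle F,e_t\rangle=0 .
\]
Let $\nu=q*\chi$, where $\chi\ne0$ is a real smooth function with integral zero, supported in the unit ball. The transform $\hat\nu$ is a product of two nonzero entire functions, so $\nu\neq0$. The remaining properties are immediate.

(b) Take $A>R+b$ and $\nu(x)=v(x)\sin(Ax_1)/w(x)$. This function is integrable, odd and nonzero. The integral $\int e^{it^\top x}w(x)\nu(x)\,dx$ is a linear combination of the translates of $u$ by $\pm(A,0,\dots,0)$, so it vanishes for $|t|\le R$. Let $P,Q$ be the normalized positive and negative parts of $\nu$. \qed

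\subsection*{Proof of Theorem \ref{th:general}}

We need Beurling's theorem for $L^1$ approximation in several variables. The one-variable step below follows his contour argument \cite[Ch.~VII]{koosis}.

\begin{lemma}\label{lem:beurling}
Let $F$ be bounded and measurable on $K=[-1,1]^d$. Suppose there are polynomials $p_j$ of degree less than $2^j$ and numbers $0\le\theta_j\le2^j$, for $j\ge1$, such that
\[
\int_K|F-p_j|\le Ce^{-\theta_j},\qquad\sum_j2^{-j}\theta_j=\infty .
\]
Then $F=0$ almost everywhere or $F\ne0$ almost everywhere.
\end{lemma}

\begin{proof}
First let $d=1$, and assume only the weaker bound $\int|F-p_j|\le C2^je^{-\theta_j}$. Write $r=2^j$, $g(u)=F(\cos u)\sin u$ and $g_j(u)=p_j(\cos u)\sin u$. Then $g_j$ is a trigonometric polynomial of degree at most $r$, and the integral of $|g-g_j|$ over a period is at most $Cre^{-\theta_j}$.

Suppose $F$ vanishes on a set of positive measure. After translating $g$ and all $g_j$, we may assume that $0$ is a density point of $Z=\{g=0\}$. The Poisson measures $d\Pi_y=y\,du/(\pi(u^2+y^2))$ then satisfy $\Pi_y(Z)\ge a$ for some $a\in(0,1/2]$ and all $0<y\le1$. For these $y$ we also have $\Pi_y\le\Pi_1/y$.

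The function $G_j(z)=e^{irz}g_j(z)$ is a polynomial in $e^{iz}$ with at most $2r+1$ coefficients, each of size at most $Cr$. With $M=C'r^2$ and $C'$ large enough, it follows that $|G_j|\le M$ on the closed upper half-plane and
\[
\int_Z|G_j|\,d\Pi_y\le\frac1y\int|g-g_j|\,d\Pi_1\le\frac{aMe^{-\theta_j}}{y}\qquad(0<y\le1).
\]
The $\Pi_y$-average $X$ of $|G_j|/M$ over $Z$ is therefore at most $\min(1,e^{-\theta_j}/y)$. Subharmonicity and Jensen's inequality give
\[
\log\frac{|G_j(iy)|}{M}\le\int_Z\log\frac{|G_j|}M\,d\Pi_y\le\Pi_y(Z)\log X\le a\log X .
\]
Hence $|G_j(iy)|\le Me^{-a\theta_j}y^{-a}$ for $0<y\le1$.

Now consider $H(\zeta)=\int_0^\infty e^{(i\zeta-1)u}g(u)\,du$, which is bounded and analytic for $\operatorname{Im}\zeta>-1/2$. For real $\xi\in[2r,4r]$, replacing $g$ by $g_j$ changes $H(\xi)$ by at most $Cre^{-\theta_j}$. The new integrand is $e^{(i(\xi-r)-1)u}G_j(u)$, which decays exponentially in the first quadrant. Rotating the contour to the imaginary axis gives
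\[
|H(\xi)|\le Cre^{-\theta_j}+\int_0^\infty e^{-ry}|G_j(iy)|\,dy
\le Cre^{-\theta_j}+M\big(2e^{-a\theta_j}+e^{-r}\big)\le C4^je^{-a\theta_j}.
\]
Summing over $j$ yields $\int_4^\infty\xi^{-2}\log|H(\xi)|\,d\xi=-\infty$. A nonzero bounded analytic function on a half-plane has a finite logarithmic integral, so $H=0$. Thus $g=0$ almost everywhere on $(0,\infty)$, and by periodicity $F=0$ almost everywhere.

For general $d$, the function $\sum_j2^{-j}e^{\theta_j}|F-p_j|$ is integrable on $K$. It is therefore integrable on almost every segment parallel to a given axis, and the one-variable result applies on each such segment. So the indicator of $\{F=0\}$ is unchanged, almost everywhere, by averaging over any one coordinate. Averaging over all coordinates in turn shows that it is almost everywhere constant.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:general}]
Let $K$ be a cube as in the definition. Suppose $|g|\le1$ on $K$ and $\int_Kgp=0$ for all polynomials of degree at most $n$. Fubini's theorem gives $|\int_Kg\,\Psi\nu|\le E_n(K)\,|\nu|(\R^d)$. By the Hahn--Banach theorem, the $L^1(K)$ distance from $\Psi\nu$ to these polynomials obeys the same bound.

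Put $\theta_j=\min\{2^j,\log^+(1/E_{2^j-1}(K))\}$. Then $\sum_j2^{-j}\theta_j=\infty$. This is clear if $\theta_j=2^j$ infinitely often. Otherwise it follows by grouping the defining series in dyadic blocks, since $E_n$ is non-increasing. Lemma \ref{lem:beurling} now applies after rescaling $K$.

So each point has a neighbourhood on which $\Psi\nu$ is almost everywhere zero, or one on which it is almost everywhere nonzero. The two kinds of points form disjoint open sets, and by connectedness one of them is empty. If $\Psi\nu=0$ almost everywhere, then $\Psi\nu\equiv0$ by continuity. The last claim follows from absolute continuity of $\Gamma$.
\end{proof}

\subsection*{Proof of Proposition \ref{prop:features}}

(a) For a smooth kernel, each $f\in H_k$ is smooth and satisfies $|\partial^\alpha f(t)|\le\|f\|_{H_k}(\partial_x^\alpha\partial_y^\alpha k(t,t))^{1/2}$ \cite[Corollary 4.36]{sc}. Apply this to $f=k(x,\cdot)$, whose norm is bounded in $x$. Joint analyticity gives $|\partial_t^\alpha k(x,t)|\le C^{|\alpha|+1}\alpha!$ for all $x$ and all $t$ near a given point. On a small enough cube, Taylor's theorem yields $E_n\le Ce^{-n}$.

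(b)--(d) Let $K$ be a cube inside $\{|t|\le R\}$, and put $c=1/(e^2R)$. If $|\omega|\le cn$, the Taylor polynomial of degree $n$ approximates $t\mapsto e^{i\omega^\top t}$ on $K$ with error at most $(cnR)^{n+1}/(n+1)!\le e^{-n}$. In cases (b) and (c), we use this for the part of $k(x,t)=\int e^{i\omega^\top(t-x)}d\Lambda$ with $|\omega|\le cn$. The remaining part is bounded by $\Lambda\{|\omega|>cn\}$. In case (c), Plancherel's theorem also bounds its $L^2(dt)$ norm by
\[
C\Big(\int_{|\omega|>cn}w^2\Big)^{1/2}\le C\big(w(cn)\,\Lambda(\R^d)\big)^{1/2}.
\]
In case (d), use the Taylor polynomial when $|x|\le cn$ and the zero polynomial otherwise.

In each case $E_n\le C(e^{-n}+e^{-\tau_n})$, where $\tau_n\ge0$ is non-decreasing and $\sum\tau_n/n^2=\infty$. It remains to see that $\sum\min(n,\tau_n)/n^2=\infty$. This is clear if $\tau_n<n$ eventually. Otherwise, each $n$ with $\tau_n\ge n$ starts a block $n,\dots,2n$ that contributes at least $1/4$. \qed

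\subsection*{Proof of Proposition \ref{prop:separate}}

Let $a(x)=x^2/(1+x^2)^2$ and
\[
k(x,y)=a(x)a(y)\frac{1+xy}{x^2+y^2},\qquad k(0,0)=0 .
\]
The kernel is positive definite because $(x^2+y^2)^{-1}=\int_0^\infty e^{-sx^2}e^{-sy^2}ds$. It vanishes on the axes, and elsewhere $2|k|\le a(x)a(y)(1+1/|xy|)$. It is therefore bounded, continuous and integrable. Each section is analytic.

Suppose a finite signed measure $\nu$ of mass zero has zero embedding. Separating the even and odd parts in $t$ shows that the images of $a\,d\nu$ and $xa\,d\nu$ under $x\mapsto x^2$ have zero Stieltjes transforms. Both images vanish, so $\nu$ is supported at the origin, and $\nu=0$. Thus $k$ is characteristic.

Let $\Phi(z)=z^2/(1-iz)^8$ and $\tau(x)=x^2\operatorname{Re}\Phi(x)+\operatorname{Im}\Phi(x)$. On $\R$, the real part of $\Phi$ is even and its imaginary part is odd. For $t\neq0$, taking residues at $i|t|$ gives
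\[
\int\frac{(1+xt)\tau(x)}{x^2+t^2}\,dx
=\int\frac{x^2\Phi(x)}{x^2+t^2}\,dx+t\operatorname{Im}\int\frac{x\Phi(x)}{x^2+t^2}\,dx
=\pi(t-|t|)\Phi(i|t|).
\]
Since $|\tau|/a\le1/(1+x^2)$, the measure $(\tau/a)\,dx$ is finite. Add an atom at the origin to make its mass zero, which does not change its embedding. The normalized positive and negative parts are the required $P$ and $Q$. \qed

\subsection*{Proof of Theorem \ref{th:exact} and Corollary \ref{cor:sum}}

\begin{proof}[Proof of Theorem \ref{th:exact}]
We treat both features together. Since $w>0$, uniqueness of Fourier transforms shows that $\Psi\nu\not\equiv0$ for every nonzero finite signed measure $\nu$. Also $\psi(\cdot,t)$ is continuous and vanishes at infinity.

Proposition \ref{prop:features} gives (i)$\Rightarrow$(ii). Assume (ii). If $P_n\to P$ weakly, the distance tends to zero for every choice of locations. If not, a subsequence converges vaguely to a subprobability measure $P'\ne P$. Along it, $\Psi(P_n-P)(T_1)\to\Psi(P'-P)(T_1)$, which is almost surely nonzero by Theorem \ref{th:general}. This proves (iv). Constant sequences give (iv)$\Rightarrow$(iii). Finally, if (i) fails, apply Proposition \ref{prop:fail} to a ball of positive $\Gamma$-measure to see that (iii) fails.
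\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sum}]
Choose $r_0=0$ and $r_{j+1}\ge2r_j+1$ with $\Lambda\{|\omega|\ge r_{j+1}\}\le e^{-r_j}$. On the shell $r_j\le|\omega|<r_{j+1}$, let $\zeta(\omega)$ equal $e^{-|\omega|}/2$ for even $j$ and $1-e^{-|\omega|}/2$ for odd $j$. The measures $\zeta\Lambda$ and $(1-\zeta)\Lambda$ have the same null sets as $\Lambda$, so their kernels are characteristic by \eqref{eq:spec}. Each gives mass at most $Ce^{-r_j}$ to $\{|\omega|>r_j\}$ for infinitely many $j$. The corresponding intervals $[r_j,2r_j]$ make the integral in Proposition \ref{prop:features}(b) diverge, and Theorem \ref{th:general} applies.
\end{proof}

\subsection*{Proof of Theorem \ref{th:simul}(a)}

Call a function \emph{flat} at a point if it vanishes there with all its derivatives. As in \cite{kr}, the argument excludes flat points and then counts dimensions.

Let $S=\{\mu_P-\mu_Q:P,Q\in\mathcal M,\ P\ne Q\}$. By \eqref{eq:spec} and the Cauchy--Schwarz inequality, any $f=\kappa*\nu$ is smooth, with $\sup|\partial^\alpha f|\le C_\alpha\|f\|_{H_k}$. If $f$ is flat at $t$, then the bounded function $e^{i\omega^\top t}\hat\nu(\omega)$ annihilates the polynomials in $L^1(\Lambda)$, and \eqref{eq:poly} forces $f=0$. So no member of $S$ has a flat point.

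Suppose $f\in S$ vanishes at $t_1,\dots,t_J$. Then there are multi-indices $\alpha_j$, coordinates $i_j$, rational cubes $K_j\ni t_j$ and an integer $N$ such that $\partial^{\alpha_j}f(t_j)=0$ and
\begin{equation}\label{eq:slope}
|\partial_{i_j}\partial^{\alpha_j}f|\ge1/N\quad\text{on }K_j,\qquad j=1,\dots,J.
\end{equation}
There are countably many choices of these data. Fix one, and let $S'$ consist of the members of $S$ satisfying \eqref{eq:slope}. Given $\epsilon>0$, since $D(\mathcal M)<J$, we can cover $S'$ by nonempty sets $A_l\subset S'$ of diameters $\rho_l$ with $\sum_l\rho_l^J<\epsilon$. Pick $f_l\in A_l$.

If $f\in A_l$ and $\partial^{\alpha_j}f(t_j)=0$, then $|\partial^{\alpha_j}f_l(t_j)|\le C\rho_l$. By \eqref{eq:slope} for $f_l$ and Fubini's theorem, this confines $t_j$ to a subset of $K_j$ of measure at most $C'\rho_l$. The tuples $(t_1,\dots,t_J)$ arising from the fixed data thus have outer measure at most $(C')^J\epsilon$. Hence the tuples on which some member of $S$ vanishes form a Lebesgue null set. \qed

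\subsection*{Proof of Theorem \ref{th:simul}(b)}

There are three steps. We find a flat function with a strongly decaying spectrum, move its flat point at very small cost, and turn products of the resulting functions into mean embeddings. Let $W(r)=1/w(\max(r,1))$, which is continuous, positive and non-decreasing on $[0,\infty)$. For a complex measure on $\R$ put
\[
\|\sigma\|_m=\int(1+|x|)^m\,W(|x|)\,d|\sigma|(x).
\]

\begin{lemma}\label{lem:flat}
If \eqref{eq:poly} fails, there is a nonzero real even measure $\sigma$ on $\R$ such that $\|\sigma\|_m<\infty$ and $\int x^m\,d\sigma=0$ for all integers $m\ge0$.
\end{lemma}

\begin{proof}
\emph{Case 1: some moment of $\Lambda$ is infinite.} There are $A$ and radii $r_1\ge1$, $r_{j+1}\ge4r_j$, with $W(r_j)\le r_j^A$. Let $B(z)=\prod_j(1-z/r_j)$, with partial products $B_N$. Then
\[
|B'(r_j)|\ge\frac1{r_j}\prod_{l<j}\Big(\frac{r_j}{r_l}-1\Big)\prod_{l\ge1}(1-4^{-l}),
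\]
which grows faster than every power of $r_j$. The residue theorem gives $\sum_{j\le N}r_j^m/B_N'(r_j)=0$ for $N\ge m+2$. Since $|B_N'(r_j)|\ge|B'(r_j)|$ for $j\le N$, we may let $N\to\infty$ by dominated convergence. The measure $\sigma=\sum_j(\delta_{r_j}+\delta_{-r_j})/B'(r_j)$ has the required properties.

\emph{Case 2: all moments are finite.} By monotonicity, $W$ grows faster than every power. There is a bounded real $h$, not almost everywhere zero, with $\int phw\,d\omega=0$ for all polynomials $p$. Polynomials are dense in the continuous functions on the sphere. So for some $\alpha$ the function $h_\alpha(r)=\int_{S^{d-1}}h(r\vartheta)\vartheta^\alpha\,d\vartheta$ is not almost everywhere zero. Testing against $|\omega|^{2n+2}\omega^\alpha$ shows that the even function
\[
s_*(x)=|x|^{|\alpha|+d+1}h_\alpha(|x|)\,w(|x|)
\]
has all moments zero. It is bounded near the origin, because $w(r)\le Cr^{-d}$.

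For $m\in\mathbf Z$, let $\mathcal N_m$ be the set of real even functions $s$ with $s(x)W(|x|)(1+|x|)^m\in L^2$ and all moments zero. Then $s_*\in\mathcal N_{m_0}$ for $m_0=-|\alpha|-d-2$. We measure errors in the weaker norms
\[
|s|_m=\big\|s(x)\,W(|x|/4)\,(1+|x|)^m\big\|_{L^2}.
\]

\emph{Claim: each $s\in\mathcal N_m$ is a $|\cdot|_m$-limit of members of $\mathcal N_{m+1}$.}

Let $\Hil$ be the Hilbert transform, an antisymmetric isometry of $L^2$. The identity $x\Hil f-\Hil(xf)=\pi^{-1}\int f$ gives $\Hil(x^ns)=x^n\Hil s$ for all $n\ge0$. Fix a real smooth odd $\chi$, supported in $2\le|x|\le4$, with $\Hil\chi(0)=1$. Put $\chi_R=\chi(\cdot/R)$ and
\[
s_R=(\Hil\chi_R)\,s+\chi_R\,\Hil s .
\]
This function is real and even. It meets the integrability requirement of $\mathcal N_{m+1}$, because $\Hil\chi(x)=O(1/(1+|x|))$ and the second term has compact support. By antisymmetry,
\[
\int x^ns_R=\int(\Hil\chi_R)\,x^ns+\int\chi_R\,\Hil(x^ns)=0 .
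\]
So $s_R\in\mathcal N_{m+1}$. By dominated convergence, $|(\Hil\chi_R-1)s|_m\to0$ as $R\to\infty$.

To control the second term, let $R=R_n\ge1$ maximize $r^n/W(r)$ over $r\ge0$, where $n\ge\max(1,-m)$. Then $R_n\to\infty$, since $R_n^n/W(0)\ge r^n/W(r)$ for each fixed $r$. On the support of $\chi_R$ we have $|x|\ge2R$ and $W(|x|/4)\le W(R)$. Therefore
\[
|\chi_R\Hil s|_m\le C_m\frac{W(R)}{(2R)^n}\|x^{n+m}\Hil s\|_{L^2}
=C_m\frac{W(R)}{(2R)^n}\|x^{n+m}s\|_{L^2}.
\]
Maximality of $R$, applied at $r=\max(|x|,1)$, gives
\[
|x|^{n+m}\le C_m\frac{R^n}{W(R)}\,W(|x|)(1+|x|)^m .
\]
Hence $|\chi_R\Hil s|_m\le C_{m,s}2^{-n}\to0$, which proves the claim.

Starting from $s_{m_0}=s_*$, choose $s_{m+1}\in\mathcal N_{m+1}$ with $|s_{m+1}-s_m|_m\le2^{m_0-m-2}|s_*|_{m_0}$. The norms increase with $m$, so the sequence converges in each of them to a real even $s$. This limit has zero moments, $|s|_m<\infty$ for every $m$, and $|s|_{m_0}\ge|s_*|_{m_0}/2>0$. Take $d\sigma=s(4x)\,dx$. The Cauchy--Schwarz inequality gives $\|\sigma\|_m\le C_m|s|_{m+1}$.
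\end{proof}

Next we move the flat point. A translation by $h$ changes a function by an amount of order $h$. Composing it with a Taylor approximation of the opposite translation reduces the change to order $h^{n+1}$, and still moves the flat point.

\begin{lemma}\label{lem:move}
Suppose \eqref{eq:poly} fails. There are dyadic numbers $\eta_n\downarrow0$ and nonzero complex measures $\sigma_a$, $a\in\R$, such that:
\begin{enumerate}
\item[(1)] $\sup_a\|\sigma_a\|_m<\infty$ for each $m$;
\item[(2)] $G_a(u)=\int e^{iux}d\sigma_a(x)$ is real and is flat at $u=a$;
\item[(3)] $\|\sigma_a-\sigma_{a'}\|_n\le\eta_n^n$ whenever $\lfloor a/\eta_n\rfloor=\lfloor a'/\eta_n\rfloor$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $\sigma$ from Lemma \ref{lem:flat}, normalized so that $\|\sigma\|_0=1$. Choose decreasing powers of two $\eta_n$, $n\ge1$, with $\eta_n\|\sigma\|_{3n^2}\le2^{-n-1}$. Let $a_n=\eta_n\lfloor a/\eta_n\rfloor$, so that $0\le a_{n+1}-a_n<\eta_n$. For real $y$, the functions
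\[
M_n(y)=e^{-iy}\sum_{l=0}^n\frac{(iy)^l}{l!}
\qquad\text{satisfy}\qquad |M_n(y)-1|\le|y|^{n+1},\quad|M_n(y)|\le(1+|y|)^n .
\]
Define
\[
d\sigma_a^1=e^{-ia_1x}\,d\sigma,\qquad d\sigma_a^{n+1}=M_n\big((a_{n+1}-a_n)x\big)\,d\sigma_a^n .
\]
The grids are nested, so $\sigma_a^n$ depends on $a$ only through $a_n$. The bounds on $M_n$ give $\|\sigma_a^n\|_m\le\|\sigma\|_{m+n(n-1)/2}$ and
\[
\|\sigma_a^{n+1}-\sigma_a^n\|_n\le\eta_n^{n+1}\|\sigma_a^n\|_{2n+1}\le\eta_n^{n+1}\|\sigma\|_{3n^2}\le2^{-n-1}\eta_n^n .
\]
Thus $\sigma_a^n$ converges in every norm $\|\cdot\|_m$ to a measure $\sigma_a$ with $\|\sigma_a-\sigma_a^n\|_n\le\eta_n^n/2$. This proves (1) and (3), and shows that $\|\sigma_a\|_0\ge1/2$.

The measure $e^{ia_nx}d\sigma_a^n$ is a polynomial multiple of $\sigma$, so all its moments vanish. In the limit, $\int x^me^{iax}d\sigma_a=0$ for all $m$, which is flatness at $a$. Finally, the substitution $x\mapsto-x$ conjugates each multiplier and preserves $\sigma$, so $G_a$ is real.
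\end{proof}

\begin{proof}[Proof of Theorem \ref{th:simul}(b)]
If \eqref{eq:log} fails, take one pair from Proposition \ref{prop:fail}(a) for each integer radius. These form a countable family with the required property. Assume from now on that \eqref{eq:log} holds.

\emph{Division by $w$.} By \eqref{eq:mix}, $w(\omega)=U(|\omega|^2)$, where $U$ is the Laplace transform of a positive measure. The ratio $|U^{(j)}(u)|/U(u)$ is the $j$th moment of an exponentially tilted law on $(0,\infty)$. It is non-increasing in $u$, hence bounded for $u\ge1$. For $u\le1$, formula \eqref{eq:mix} gives $|U^{(j)}(u)|\le C_ju^{-j-d/2}$ and $U(u)\ge U(1)$. The derivatives of $1/w$ of order at most $d+1$ are therefore bounded by $C|\omega|^{d+1}/w(\omega)$ for $|\omega|\ge1$, and by a multiple of a fixed power of $1/|\omega|$ for $|\omega|\le1$. Consequently, for a large integer $N$, the function $V(\omega)=|\omega|^{2N}/w(\omega)$ is $C^{d+1}$ on $\R^d$, with $V(0)=0$ and
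\begin{equation}\label{eq:V}
|\partial^\alpha V(\omega)|\le C(1+|\omega|)^m\,W(|\omega|),\qquad|\alpha|\le d+1,\quad m=2N+d+1 .
\end{equation}

\emph{Embeddings with prescribed zeros.} Let $\beta$ be a smooth even probability density supported in the unit ball, and let $\mathbf e=(1,0,\dots,0)$. For $J\ge1$ and $z\in\R^J$ put
\[
b_z(\omega)=\int\beta\Big(\omega-\frac{x_1+\dots+x_J}{J+1}\,\mathbf e\Big)\prod_{j=1}^Jd\sigma_{z_j}(x_j).
\]
Where the integrand is nonzero, $|\omega|\le\max(J+1,|x_1|,\dots,|x_J|)$. Monotonicity of $W$ and \eqref{eq:V} then give
\[
\sum_{|\alpha|\le d+1}\|\partial^\alpha(Vb_z)\|_{L^1}\le C_J\prod_j\|\sigma_{z_j}\|_m .
\]
By Fourier inversion, $Vb_z=\hat\nu_z$ for a function $\nu_z(x)=O((1+|x|)^{-d-1})$ with
\begin{equation}\label{eq:multi}
\|\nu_z\|_{L^1}\le C_J\prod_j\|\sigma_{z_j}\|_m .
\end{equation}
The construction is multilinear in the $J$ measures, and this bound holds for arbitrary measures with finite $\|\cdot\|_m$. The function $\nu_z$ is real because $b_z(-\omega)=\overline{b_z(\omega)}$, and it has integral zero because $V(0)=0$. By \eqref{eq:spec},
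\[
\kappa*\nu_z(t)=\int e^{i\omega^\top t}|\omega|^{2N}b_z(\omega)\,d\omega
=(-\Delta)^N\Big[\hat\beta(t)\prod_{j=1}^JG_{z_j}\Big(\frac{\mathbf e^\top t}{J+1}\Big)\Big].
\]
By flatness, this vanishes on each of the hyperplanes $\mathbf e^\top t=(J+1)z_j$.

We check that $\nu_z\ne0$. By Proposition \ref{prop:features}(d) in dimension one, $e^{iux}/W(|x|)$ is a Beurling feature. Theorem \ref{th:general}, applied to the finite measure $W(|x|)\,d\sigma_a$, shows that $G_a$ is nonzero almost everywhere. The product in square brackets is therefore not identically zero. Hence $b_z\neq0$, and so $\nu_z\ne0$.

\emph{The family.} Let $P_z,Q_z$ be the normalized positive and negative parts of $\nu_z$. Let $\mathcal M$ consist of all these measures, for all $J$ and $z$. Given locations $t_1,\dots,t_J$, take $z_j=\mathbf e^\top t_j/(J+1)$. Then $P_z\neq Q_z$, and their embeddings agree at every $t_j$.

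It remains to compute the dimension. For integers $J,R\ge1$ put
\[
\mathcal M_{J,R}=\{P_z,Q_z:\ z\in[-R,R)^J,\ \|\nu_z\|_{L^1}\ge1/R\}.
\]
These sets cover $\mathcal M$. Let $n\ge m$, and suppose $z,z'$ lie in the same half-open cell of the grid $\eta_n\mathbf Z^J$. Multilinearity, \eqref{eq:multi} and Lemma \ref{lem:move} give $\|\nu_z-\nu_{z'}\|_{L^1}\le C_J\eta_n^n$. The maps $\nu\mapsto2\nu^\pm/\|\nu\|_{L^1}$ are Lipschitz on $\{\|\nu\|_{L^1}\ge1/R\}$. So $\mathcal M_{J,R}$ is covered by $2(2R/\eta_n)^J$ sets of total variation diameter at most $C_{J,R}\,\eta_n^n$.

It follows that $\mathcal M_{J,R}-\mathcal M_{J',R'}$ is covered by $C\eta_n^{-J-J'}$ sets of diameter at most $C\eta_n^n$, with $C$ independent of $n$. For each $s>0$ we have $\eta_n^{ns-J-J'}\to0$, so this set has Hausdorff dimension zero. The same holds for the countable union $\mathcal M-\mathcal M$. The embedding is Lipschitz from total variation into $H_k$, and hence $D(\mathcal M)=0$.
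\end{proof}

\subsection*{Proof of Proposition \ref{prop:test}}

Given the locations, each empirical feature difference is unbiased and has variance at most $2B^2/n$. By the triangle inequality,
\begin{equation}\label{eq:var}
\mathbb E\Big[\big(d_{\psi,J}(\hat P_n,\hat Q_n)-d_{\psi,J}(P,Q)\big)^2\,\Big|\,T_1,\dots,T_J\Big]\le 2B^2/n .
\end{equation}
By Markov's inequality, the conditional rejection probability is at most $\alpha$ whenever $d_{\psi,J}(P,Q)=0$. This gives the level. It also gives the last claim, on applying Proposition \ref{prop:fail} to a ball that contains all the locations with probability at least $1-\epsilon$.

Now assume \eqref{eq:log}. If the convergence were not uniform, there would be sample sizes $n_l\to\infty$ and pairs $(P_l,Q_l)$ in the compact set with power bounded away from one. Passing to a subsequence, the pairs converge weakly to some $(P,Q)$ with $P\neq Q$. Then $d_{\psi,J}(P_l,Q_l)\to d_{\psi,J}(P,Q)$, which is almost surely positive by Theorem \ref{th:exact}. The threshold tends to zero, so by \eqref{eq:var} the conditional power tends to one almost surely. Dominated convergence gives a contradiction. \qed

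\end{document}
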